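# On the 2-Stability of Constraint Sets with Dependent Equality Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Launay found a second-order condition that is necessary for the 2-stability, or stability with a square-root rate, of a set given by finitely many equalities and inequalities. They proved it sufficient when the equality gradients are independent, and asked whether it is always sufficient. Let $r$ be the rank deficiency of these gradients and $q$ the number of inequalities. For $r=1$, $C^3$ data, and any $q$, we give a necessary and sufficient condition for 2-stability. We also answer the question for every pair $(r,q)$: the second-order condition is sufficient for all $C^2$ systems of that type exactly when $r=0$ or $r+q\le2$. For any $r$, the 2-stability of $C^3$ data under $C^2$ perturbations depends only on the cubic Taylor polynomials. Nevertheless, it is undecidable for systems of degree two with rational coefficients, eleven equalities, and unrestricted numbers of variables and inequalities.

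**Key Words.** Stability analysis, degenerate constraints, constraint qualification, third-order analysis, undecidability.

## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ be smooth, and let
$$D=\{x;\ g(x)=0,\ h(x)\le0\}.$$
We work near a point of $D$, taken as the origin, and discard the inactive inequalities, so that $h(0)=0$. A smooth family $(g^\epsilon,h^\epsilon)$, $\epsilon\ge0$, starting from $(g,h)$ defines sets $D^\epsilon$ in the same way. The set $D$ is called $k$-stable if every such family satisfies
$$\operatorname{dist}(0,D^\epsilon)=O(\epsilon^{1/k}).\tag{1}$$
We call $r=p-\operatorname{rank}g'(0)$ the *corank* of the system.

By a theorem of Robinson (Ref. 1), 1-stability amounts to the Mangasarian–Fromovitz condition. Bonnans and Launay (Ref. 2) introduced $k$-stability and found a second-order condition, recalled below as (2), which is necessary for 2-stability. They proved it sufficient for $C^3$ data when $r=0$. They asked whether it is sufficient in general, possibly after adding a uniform bound, recalled as (3).

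Later work on degenerate constraints has mostly sought sufficient conditions. The 2-regularity of Avakov (Ref. 3) has led to covering theorems on cones, on convex sets, and for multifunctions (Refs. 4–6). Arutyunov and Zhukovskiy (Ref. 7) use the degree of a quadratic mapping, and show that the surjectivity of such a mapping can be lost under small perturbations. Higher-order sufficient conditions for openness appear in Refs. 8–9. We know of no earlier characterization of 2-stability that allows $r>0$ and arbitrary inequalities.

We prove four results.

- For $r=1$, with $g$ of class $C^3$, $h$ of class $C^2$, and no assumption on the inequalities, 2-stability is equivalent to (2) together with an explicit third-order condition (Theorem 4.1). This criterion recognizes stable systems that no second-order test can recognize.
- Condition (2) is sufficient for all $C^2$ systems with given $r$ and $q$ exactly when $r=0$ or $r+q\le2$. Adding (3) does not enlarge this range (Theorem 5.1).
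- In any corank, the $k$-stability of $C^{2k-1}$ data under $C^k$ perturbations is determined by the derivatives up to order $2k-1$. For $k\ge2$, order $2k-2$ is not enough (Theorem 6.1).
- In corank eleven, with $n$ and $q$ unrestricted, no algorithm decides 2-stability, even for rational systems of degree two satisfying (2) and (3) (Theorem 7.1). So there is no effective extension of Theorem 4.1 to all coranks.

The closest precedent for the last result is due to Franek and Krčál (Ref. 10). They prove undecidability of solvability under all *continuous* perturbations of a prescribed size on a compact domain. The present problem is local and its perturbations are smooth, and we use a different reduction. Its topological part follows Čadek et al. (Ref. 11) and Manin and Weinberger (Ref. 12).

Section 2 contains the definitions and three examples, and Section 3 contains technical lemmas. Sections 4 to 7 treat the four results in turn.

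## 2. Definitions and Simple Examples

Norms are Euclidean unless indicated, $\mathbf 1=(1,\dots,1)$, and the distance to the empty set is $+\infty$.

**Definition 2.1.** Let $k$ be a positive integer and let $g,h$ be $C^k$. The set $D$ is *$k$-stable* if (1) holds whenever $(\epsilon,x)\mapsto(g^\epsilon(x),h^\epsilon(x))$ is $C^k$ and $(g^0,h^0)=(g,h)$.

Reference 2 allows data and perturbations of class $C^l$ with $l\ge k$; we have taken $l=k$. The results of Sections 4, 5, and 7 hold for any choice of $l\ge2$, because the perturbations used there to disprove stability differ from the data by polynomials.

Put $A=g'(0)$, $B=h'(0)$, and
$$\Gamma=\{y;\ Ay=0,\ By\le0\}.$$
Let $G=\frac12g''(0)$ and $H=\frac12h''(0)$. For symmetric bilinear mappings we abbreviate $G(y,y)$ to $G(y)$. The condition of Ref. 2 asks that, for each $(c,c')\in\mathbb R^p\times\mathbb R^q$, some pair $(y,z)$ satisfy
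$$y\in\Gamma,\qquad Az+G(y)=c,\qquad Bz+H(y)\le c'.\tag{2}$$
Its strengthened form also asks, with a constant $K$ independent of $(c,c')$, that
$$\|z\|+\|y\|^2\le K(\|c\|+\|c'\|).\tag{3}$$

In Ref. 2, the inequality in (2) is imposed only on the rows with $B_iy=0$. This makes no difference. Indeed, fix $y^0$ in the relative interior of $\Gamma$. If $B_iy<0$ for some $y\in\Gamma$, then $B_iy^0<0$. So the remaining rows can be satisfied by adding to $z$ a nonnegative multiple of $y^0$ of size $O(\|z\|+\|y\|^2+\|c'\|)$.

**Theorem 2.1.** See Ref. 2, Theorems 5.1 and 5.3. Condition (2) is necessary for 2-stability. It is sufficient if $r=0$ and the data are $C^3$.

Each of the following systems satisfies (2) and (3), but has a perturbation for which $D^\epsilon$ is empty for all $\epsilon>0$.

**(a)** $r=1$, $q=2$. Take $g=x_1x_2$ and $h=(-x_1,-x_2^2)$. If $R=|c|+\|c'\|>0$, then (2) is solved by $y=(|c|R^{-1/2},\pm R^{1/2})$ and $z=(R,0)$. The perturbation $(g,h+\epsilon\mathbf 1)$ is infeasible.

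**(b)** $r=2$, $q=1$. Take $g=(x_1^2-x_2^2,\,2x_1x_2)$ and $h=-x_1$. To solve (2), let $y_1+iy_2$ be a square root of $c_1+ic_2$ with $y_1\ge0$, and let $z=(|c'|,0)$. The perturbation $(g,h+\epsilon)$ is infeasible.

**(c)** $r=3$, $q=0$. Take $g=g^0$, where $g^\epsilon$ is given by the Hopf mapping:
$$g^\epsilon(x)=\big(2x_1x_3-2\epsilon x_2,\ 2x_2x_3+2\epsilon x_1,\ x_3^2+\epsilon^2-x_1^2-x_2^2\big).$$
In spherical coordinates, $g$ squares the radius and doubles the polar angle. This gives (2) and (3) with $z=0$. However, $\|g^\epsilon(x)\|=\|x\|^2+\epsilon^2$.

## 3. Some Technical Results

We begin with a quantitative form of the classical decomposition of a polyhedron.

**Lemma 3.1.** There is a constant $M$, depending only on $A$ and $B$, such that each solution of $Ax=e$, $Bx\le f$ can be written $x=y+z$ with
$$y\in\Gamma,\qquad Az=e,\qquad Bz\le f,\qquad\|z\|\le M(\|e\|+\|f\|).$$

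**Proof.** Let $L=\ker A\cap\ker B$. The solutions lying in $L^\perp$ form a nonempty polyhedron without lines, with recession cone $\Gamma\cap L^\perp$. Hence $x$ is the sum of an element of $\Gamma$ and a convex combination $z$ of vertices. Each vertex is the unique solution in $L^\perp$ of a subsystem $Av=e$, $B_Jv=f_J$. There are finitely many index sets $J$, and the bound follows. □

**Lemma 3.2.** Let the data be $C^2$, and let the perturbation $(g-\epsilon c,h-\epsilon c')$ satisfy (1) with $k=2$. Then, along a sequence $t\downarrow0$, there are points $x_t=ty_t+t^2z_t\in D^{t^2}$ such that $y_t\in\Gamma$ and $(y_t,z_t)$ converges to a solution of (2).

**Proof.** Choose $x_t\in D^{t^2}$ with $x_t=O(t)$. Apply Lemma 3.1 with
$$e=Ax_t=t^2c-G(x_t)+o(t^2),$$
$$f=t^2c'-h(x_t)+Bx_t=t^2c'-H(x_t)+o(t^2).$$
Both vectors are $O(t^2)$. We obtain $x_t=ty_t+t^2z_t$ with $y_t\in\Gamma$, $Az_t=e/t^2$, $Bz_t\le f/t^2$, and $z_t$ bounded. Then $y_t$ is bounded as well, and any limit point of $(y_t,z_t)$ solves (2). □

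Next we pass from pairs $(y,z)$ back to points $x$. For a $C^k$ perturbation, there is $M_0$ such that, near $(\epsilon,x)=(0,0)$,
$$\|D_x^j(g^\epsilon-g,\,h^\epsilon-h)(x)\|\le M_0\epsilon,\qquad0\le j\le k-1.\tag{4}$$
If $k\ge2$ and $\bar c=-\partial_\epsilon g^\epsilon(0)|_{\epsilon=0}$, we may also assume that
$$\|g^\epsilon(x)-g(x)+\epsilon\bar c\|\le M_0\epsilon(\|x\|+\epsilon).\tag{5}$$

Let $\Pi$ be the orthogonal projection onto the range of $A$, and let $A^+$ be the pseudo-inverse of $A$. Identify $\ker\Pi$ isometrically with $\mathbb R^r$. Define $Q=(I-\Pi)G$ and, when $g$ is $C^3$,
$$T(y,z)=2Q(y,z)+\tfrac16(I-\Pi)g'''(0)(y,y,y).$$
Finally, put
$$S=\{(y,z);\ y\in\Gamma,\ Az+\Pi G(y)=0,\ Bz+H(y)<0\}.$$

We shall use two operations on $S$.

*Dilation.* For $K>0$, the map $(y,z)\mapsto(Ky,K^2z)$ preserves $S$. It multiplies $Q(y)$ and $Bz+H(y)$ by $K^2$, and $T$ by $K^3$.

*Lifting.* If $(y,z)\in S$, then
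$$\big(y',\ z-A^+\Pi(G(y')-G(y))\big)\in S$$
for all $y'\in\Gamma$ close to $y$. Thus any segment of $\Gamma$ close to $y$ lifts to a path in $S$.

**Lemma 3.3.** Fix a $C^2$ perturbation, and put $\gamma=(I-\Pi)\bar c$. There is $M>0$ with the following property. Let $\Sigma\subset S$ be a compact set on which
$$Bz+H(y)\le-M\mathbf 1.\tag{6}$$
Then, for small $\epsilon>0$ and $t=\epsilon^{1/2}$, there is a continuous mapping $x^\epsilon:\Sigma\to\mathbb R^n$ such that, uniformly on $\Sigma$,
$$x^\epsilon=O(t),\qquad\Pi g^\epsilon(x^\epsilon)=0,\qquad h^\epsilon(x^\epsilon)<0,$$
$$(I-\Pi)g^\epsilon(x^\epsilon)=t^2(Q(y)-\gamma)+o(t^2).\tag{7}$$
If $g$ is $C^3$, the remainder in (7) has the form
$$t^3(T(y,z)+\delta),\qquad\|\delta\|\le M(1+\|y\|).\tag{8}$$

**Proof.** Put $x_0=ty+t^2z$. The definition of $S$ gives $\Pi g(x_0)=o(t^2)$. By (4), $\|\Pi g^\epsilon(x_0)\|\le(M_0+1)t^2$ for small $\epsilon$. On the ball of radius $2(M_0+1)t^2$ in the range of $A$, consider
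$$a\mapsto a-\Pi g^\epsilon(x_0+A^+a).$$
For small $\epsilon$, its derivative has norm at most $1/2$, so it is a contraction of this ball into itself. Its fixed point $a$ is continuous in $(y,z)$. Set $x^\epsilon=x_0+A^+a$. Then $\Pi g^\epsilon(x^\epsilon)=0$ and
$$x^\epsilon=ty+t^2(z+e),\qquad\|e\|\le M_1:=2(M_0+1)\|A^+\|.$$
Since $By\le0$,
$$h^\epsilon(x^\epsilon)\le t^2\big(Bz+H(y)+Be+M_0\mathbf 1\big)+o(t^2).$$
This is negative for small $\epsilon$ if $M>\|B\|M_1+M_0$.

Taylor's formula and (5) give (7). If $g$ is $C^3$, then
$$(I-\Pi)g(x^\epsilon)=t^2Q(y)+t^3\big(T(y,z)+2Q(y,e)\big)+o(t^3).$$
With (5), this gives $\|\delta\|\le(2\|Q\|M_1+M_0)\|y\|+o(1)$. Hence $M$ can be chosen independently of $\Sigma$. □

Every compact subset of $S$ satisfies (6) after a sufficiently large dilation. To prove 2-stability, it is therefore enough to make the left side of (7) vanish somewhere on such a set.

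## 4. Study of 2-Stability in Corank One

When $r=1$, the functions $Q$ and $T$ are real valued. We introduce the following condition.

**Condition (T).** There is $(y,z)\in S$ with $Q(y)=0$ such that every neighborhood of $y$ contains a point $y'\in\Gamma$ with
$$Q(y')\,T(y,z)<0.$$

**Theorem 4.1.** Let $r=1$, let $g$ be $C^3$, and let $h$ be $C^2$. The following are equivalent:

(i) $D$ is 2-stable;

(ii) condition (2) holds, and the single perturbation $(g,h+\epsilon\mathbf 1)$ satisfies (1) with $k=2$;

(iii) conditions (2) and (T) hold.

We first describe $Q$ near one of its zeros.

**Lemma 4.1.** Let $r=1$, let (2) hold, and let $y\in\Gamma$ satisfy $Q(y)=0$. Then one of the following occurs.

(A) The form $Q$ takes both signs on every neighborhood of $y$ in $\Gamma$.

(B) For some $\sigma=\pm1$, we have $\sigma Q\ge0$ near $y$ in $\Gamma$, the point $y$ is a limit of points of $\Gamma$ where $\sigma Q>0$, and $\sigma Q(y,d)>0$ for some $d\in\Gamma$.

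If $y=0$ or $\Gamma$ is a subspace, then (A) occurs.

**Proof.** By (2), $Q$ takes both signs on $\Gamma$. Suppose that (A) fails, so that $\sigma Q\ge0$ near $y$ for some $\sigma$. A neighborhood of $y$ in $\Gamma$ has interior points in the span of $\Gamma$, so $Q$ cannot vanish identically on it. Now choose $d\in\Gamma$ with $\sigma Q(d)<0$. For small $s>0$,
$$0\le\sigma Q(y+sd)=2s\,\sigma Q(y,d)+s^2\sigma Q(d).$$
Hence $\sigma Q(y,d)>0$, which proves (B). This inequality excludes $y=0$. It also gives $\sigma Q(y-sd)<0$ for small $s>0$, so $\Gamma$ is not a subspace. □

**Proof of Theorem 4.1.** By Theorem 2.1, (i) implies (ii).

Assume (ii), and apply Lemma 3.2 with $(c,c')=(0,-\mathbf 1)$. The limit $(y,z)$ belongs to $S$, and $Q(y)=0$. Expanding the relation $(I-\Pi)g(x_t)=0$ gives
$$Q(y_t)+t\,T(y,z)=o(t).\tag{9}$$
We follow the alternatives of Lemma 4.1.

*Case (A).* Choose $y_+,y_-\in\Gamma$ close to $y$, with $Q(y_-)<0<Q(y_+)$. On the segment joining them, $Q$ is a polynomial of degree at most two, so it has a simple zero $\hat y$. Thus $d=y_+-y_-$ satisfies $Ad=0$ and $Q(\hat y,d)\ne0$. Lift $\hat y$ to $(\hat y,\hat z)\in S$. Replacing $\hat z$ by $\hat z+sd$, with $s$ small, keeps the pair in $S$ and changes $T$ by $2sQ(\hat y,d)$. So we may assume that $T(\hat y,\hat z)\neq0$. Since $Q$ takes both signs near $\hat y$ on the segment, (T) holds.

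*Case (B).* Here $\sigma Q(y_t)\ge0$ for small $t$, so (9) gives $\sigma T(y,z)\le0$. For small $s>0$, the pair $(y,z-sd)$ belongs to $S$, and
$$\sigma T(y,z-sd)=\sigma T(y,z)-2s\,\sigma Q(y,d)<0.$$
Since $y$ is a limit of points of $\Gamma$ where $\sigma Q>0$, (T) holds again. This proves (iii).

Assume (iii). Fix a $C^2$ perturbation, with $\gamma$ and $M$ as in Lemma 3.3. By the intermediate value theorem, it suffices to find a path $\Sigma\subset S$, satisfying (6), at whose ends the left side of (7) has opposite signs for all small $\epsilon$.

Suppose first that $\gamma\ne0$. Solve (2) with $(c,c')=(\gamma,-2M\mathbf 1)$. Then $(y,z)\in S$ and $Q(y)=\gamma$. The path $(sy,s^2z)$, with $s>0$ and $1/2\le s^2\le2$, satisfies (6). At its ends, $Q-\gamma$ equals $-\gamma/2$ and $\gamma$.

Suppose now that $\gamma=0$. Take $(y,z)$ and $y'$ as in (T), with $y'$ so close to $y$ that the segment $[y,y']$ lifts to a path in $S$ starting at $(y,z)$. Dilate this path by a factor $K$ so large that (6) holds and
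$$K^3|T(y,z)|>M(1+K\|y\|).$$
By (8), the left side of (7) has the sign of $T(y,z)$ at the first end. For small $\epsilon$, it has the sign of $Q(y')$ at the other end. These signs are opposite, and (i) follows. □

**Example 4.1.** Let $g=x_1x_2-ax_2^3$ and $h=(-x_1,-x_2^2)$. The first and second derivatives at $0$ are those of example (a), so (2) holds. The pairs in $S$ with $Q(y)=0$ are described by $y_1=0$, $y_2\ne0$, $z_1>0$. For these pairs,
$$T(y,z)=y_2(z_1-ay_2^2),$$
while the nonzero values of $Q$ near $y$ in $\Gamma$ have the sign of $y_2$. Hence $D$ is 2-stable exactly when $a>0$. No sufficient condition that uses only first and second derivatives at $0$ can cover these stable systems, since it would also cover $a=0$.

## 5. Range of Validity of the Second-Order Condition

We can now answer the question of Ref. 2.

**Theorem 5.1.** Fix integers $p\ge r\ge0$ and $q\ge0$.

(i) If $r=0$ or $r+q\le2$, then a system with $C^2$ data is 2-stable if and only if (2) holds. The same is true for $r=1$ and any $q$, provided that $\Gamma$ is a subspace or that some $d\in\ker A$ satisfies $Bd<0$.

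(ii) If $r\ge1$ and $r+q\ge3$, then for some $n$ there is a polynomial system of degree two, with these values of $p,r,q$, which satisfies (2) and (3) but has a polynomial perturbation with $D^\epsilon=\varnothing$ for all $\epsilon>0$.

For the case $r=2$, $q=0$, we use regular zeros and degree, which are familiar tools for quadratic mappings (Refs. 3 and 7). We include a proof of the fact needed.

**Lemma 5.1.** Let $Q=(Q_1,Q_2)$ be a homogeneous quadratic mapping from a finite-dimensional space $V$ onto $\mathbb R^2$. Then there is a closed two-dimensional disk in $V$ on whose boundary $Q$ does not vanish and has a nonzero winding number.

**Proof.** Choose $a,b$ with $Q(a)=(1,0)$ and $Q(b)=(-1,0)$. They span a plane $P$, and
$$Q(a\cos\phi+b\sin\phi)=(1,0)\cos2\phi+Q(a,b)\sin2\phi.$$
If $Q_2(a,b)\ne0$, this curve has winding number $\pm2$.

Otherwise, $Q_2$ vanishes on $P$. It is enough to find a zero $u$ of $Q$ at which the derivative is onto, since a small transversal disk then has winding number $\pm1$. We shall find a zero such that $Q_1(u,\cdot)$ is nonzero on $P$, while $Q_2(u,\cdot)$ vanishes on $P$ but not on $V$.

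The form $Q_1$ is indefinite on $P$, so it is nondegenerate there and has two independent zeros in $P$. If $Q_2(\cdot,\cdot)$ is nonzero on $P\times V$, one of these zeros serves as $u$.

If $Q_2(\cdot,\cdot)$ vanishes on $P\times V$, choose $u_0$ with $Q_2(u_0)=0$ and $Q_2(u_0,\cdot)\ne0$. This is possible because $Q_2$ takes both signs. Both $Q_2$ and its derivative are constant on $u_0+P$. The function $Q_1$ takes both signs on that plane, so it has a simple zero on some segment in it. This zero serves as $u$. □

**Proof of Theorem 5.1.** (i) Necessity is in Theorem 2.1. Assume (2), and fix a $C^2$ perturbation.

If $r=0$, solve (2) with $(c,c')=(0,-M\mathbf 1)$, and apply Lemma 3.3 to this single pair.

Let $r=1$. If $\Gamma$ is a subspace, let $(y,z)$ solve (2) with $(c,c')=(0,-\mathbf 1)$. If $Ad=0$ and $Bd<0$, take $(y,z)=(0,d)$. One of these situations always occurs when $q\le1$. In both, $(y,z)\in S$, $Q(y)=0$, and alternative (A) of Lemma 4.1 holds. Lift a short segment near $y$ at whose ends $Q$ has opposite signs. After a large dilation, (6) holds and $Q-\gamma$ has opposite signs at the ends. We conclude by (7).

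Let $r=2$ and $q=0$. By (2), $Q$ maps $\Gamma=\ker A$ onto $\mathbb R^2$. Lift the disk of Lemma 5.1 to $S$ by setting $z=-A^+\Pi G(y)$. After a large dilation, $Q-\gamma$ has a nonzero winding number on its boundary. For small $\epsilon$, so does the left side of (7), which therefore vanishes in the disk.

(ii) Start from example (a) if $r=1$, from (b) if $r=2$, and from (c) if $r\ge3$. Append unperturbed constraints, each in new variables, of the forms $uv=0$, $u=0$, and $u\le0$. They increase $r$, $p-r$, and $q$, respectively, by one. Each satisfies (2) and (3), hence so does the whole system. The perturbed system remains infeasible. □

## 6. Derivatives on Which k-Stability Depends

Example 4.1 shows that third derivatives affect 2-stability. We now show that higher ones never do, whatever the corank. The argument works for every $k$. Reference 2 suggests a link between $k$-stability and the derivatives up to order $k$; the order that determines it turns out to be $2k-1$.

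**Theorem 6.1.** Let $k$-stability be understood with $C^k$ perturbations, as in Definition 2.1.

(i) If two systems with $C^{2k-1}$ data have the same Taylor polynomials of order $2k-1$ at $0$, then both are $k$-stable or neither is.

(ii) For each $k\ge2$, there are two polynomial systems of corank one with the same Taylor polynomials of order $2k-2$, of which exactly one is $k$-stable.

**Proof.** (i) Write $F=(g,h)$ and $\tilde F=F+R$ for the two systems. Then
$$\omega(\rho)=\max_{0\le j\le k}\ \sup_{\|x\|\le2\rho}\rho^{\,j-2k+1}\|D^jR(x)\|$$
tends to $0$ with $\rho$. Suppose that a $C^k$ perturbation $\tilde F^\epsilon$ of $\tilde F$ violates (1). Choose $\epsilon_1,\epsilon_2,\dots>0$ successively so that, with $\rho_j=j\epsilon_j^{1/k}$,
$$\operatorname{dist}(0,\tilde D^{\epsilon_j})>\rho_j,\qquad j^k\omega(\rho_j)\le2^{-j},\qquad2\rho_{j+1}\le\epsilon_j\le\rho_j\le1.$$

Let $\chi(s,x)$ be smooth, equal to $1$ where $\max(|s|,\|x\|)\le1$, and equal to $0$ where this maximum is at least $2$. Put $a_1=1/\epsilon_1$, $a_j=1/\epsilon_j-1/\epsilon_{j-1}$ for $j\ge2$, and
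$$\varphi(\epsilon,x)=\sum_{j\ge1}a_j\,\epsilon\,\chi(\epsilon/\rho_j,x/\rho_j)\,R(x).$$
By Leibniz's rule, the derivatives of order $m\le k$ of the $j$th term are bounded by a fixed constant times
$$\epsilon_j^{-1}\rho_j^{2k-m}\omega(\rho_j)\le j^k\omega(\rho_j)\le2^{-j}.$$
Thus $\varphi$ is $C^k$, and $\varphi(0,\cdot)=0$.

When $\epsilon=\epsilon_j$ and $\|x\|\le\rho_j$, the first $j$ cutoff factors equal $1$ and all others vanish. Hence $\varphi(\epsilon_j,x)=R(x)$. It follows that
$$F^\epsilon=\tilde F^\epsilon-R+\varphi(\epsilon,\cdot)$$
is a $C^k$ perturbation of $F$ with $\operatorname{dist}(0,D^{\epsilon_j})\ge j\epsilon_j^{1/k}$. So $F$ is not $k$-stable either. Exchanging the two systems proves (i).

(ii) Use the variables $(x_0,x_1,x_2)$. Put $\ell_j=x_2-(j-\frac12)x_1$ for $1\le j\le k-1$, and $L=\ell_1\cdots\ell_{k-1}$. For $a\in\{0,1\}$, consider
$$g=L\cdot(x_0-ax_1^k),\qquad h=(-x_0,-\ell_1^2,\dots,-\ell_{k-1}^2).$$
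The two systems differ by a form of degree $2k-1$. For $a=0$, the perturbation $(g,h+\epsilon\mathbf 1)$ is infeasible.

Let $a=1$, and fix a $C^k$ perturbation. Take $t=K\epsilon^{1/k}$ with $K^k>2^kM_0$, and consider the segments
$$P_i(s)=(s,t,it),\qquad t^k/2\le s\le t,\qquad0\le i\le k-1.$$
On them, $|\ell_j|\ge t/2$, so (4) gives $h^\epsilon<0$ for small $\epsilon$. With $\sigma_i=(-1)^{k-1-i}$, we have $\sigma_iL(P_i)\ge(t/2)^{k-1}$. Hence, for small $\epsilon$ and all $i$,
$$\sigma_ig^\epsilon(P_i(t))\ge2^{-k}t^k-M_0\epsilon>0.$$

At the other ends we take a finite difference of order $k-1$ in $x_2$. By (4), the contribution of $g^\epsilon-g$ is at most $M_0\epsilon t^{k-1}$ in absolute value. Therefore
$$\sum_{i=0}^{k-1}\binom{k-1}{i}\sigma_i\,g^\epsilon(P_i(t^k/2))\le t^{k-1}\big(-t^k/2+M_0\epsilon\big)<0.$$
So $g^\epsilon$ changes sign on one of the segments. This gives a point of $D^\epsilon$ of norm $O(t)$. □

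## 7. Undecidability in Corank Eleven

Conditions (2) and (T) are first-order statements about real numbers. By Tarski's theorem, 2-stability is therefore decidable for polynomial systems with rational coefficients and $r\le1$. This does not extend to all coranks.

**Theorem 7.1.** Consider systems with rational coefficients in which $g$ consists of eleven quadratic forms and each $h_i$ is a linear or quadratic form, with $n$ and $q$ unrestricted. No algorithm decides whether such a system is 2-stable, even when it is known to satisfy (2) and (3).

We shall construct systems that are 2-stable exactly when every section of a certain vector bundle has a zero. Cohomology has integer coefficients throughout, and the standard topological facts used can be found in Ref. 13.

Let $\Lambda=\Lambda^2\mathbb R^5$, a Euclidean space of dimension ten. For $v\in\mathbb R^5$, define
$$J(v)u=*(v\wedge u),\qquad u\in\Lambda,$$
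where $*$ is the Hodge operator. The matrix $J(v)$ is symmetric and depends linearly on $v$, with integer coefficients. For $v\ne0$, it vanishes on $v\wedge\mathbb R^5$, and on $\Lambda^2(v^\perp)$ it is $\|v\|$ times the Hodge operator of $v^\perp$. Its eigenvalues are thus $\|v\|$, $-\|v\|$, and $0$, with multiplicities $3$, $3$, and $4$. Let $E(v)$ be the eigenspace for $\|v\|$.

Over $S^4$, these spaces form the bundle of self-dual 2-forms. Its unit sphere bundle is the twistor fibration $\pi:\mathbb{CP}^3\to S^4$ (Ref. 14). By the Gysin sequence, $\pi^*$ is an isomorphism in degree four. Let $\alpha$ generate $H^2(\mathbb{CP}^3)$, and let $\theta$ be the generator of $H^4(S^4)=H^4(\mathbb R^5\setminus\{0\})$ with $\pi^*\theta=\alpha^2$.

A *section along* a continuous mapping $v:X\to\mathbb R^5\setminus\{0\}$ is a continuous mapping $\sigma:X\to\Lambda$ with $\sigma(x)\in E(v(x))$. Sections of unit length are the lifts of $v/\|v\|$ through $\pi$. By homotopy lifting, their existence depends only on the homotopy class of $v$.

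The next two lemmas adapt an argument of Ref. 12, Section 3, which builds on Ref. 11.

**Lemma 7.1.** Let $X$ be a finite simplicial complex of dimension at most four. There is a nowhere vanishing section along $v$ if and only if $v^*\theta$ is the square of a class in $H^2(X)$.

**Proof.** A lift $f$ gives $v^*\theta=(f^*\alpha)^2$. Conversely, let $v^*\theta=a^2$. The class $a$ is represented by a mapping into $\mathbb{CP}^\infty$. By cellular approximation, $a=f^*\alpha$ for some $f:X\to\mathbb{CP}^3$. Hopf's classification theorem states that mappings $X\to S^4$ are determined up to homotopy by the pullback of $\theta$. So $v/\|v\|$ is homotopic to $\pi\circ f$, and it lifts. □

In particular, every section of $E$ over $S^4$ has a zero.

Recall that a simplicial complex is *flag* if any set of pairwise adjacent vertices spans a simplex. Barycentric subdivisions are flag. Let $O$ be the unit sphere of the $l^1$ norm in $\mathbb R^5$, triangulated with the signed coordinate vectors as vertices.

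**Lemma 7.2.** Given a finite flag complex $X$ of dimension at most four and a simplicial mapping $v:X\to O$ with $v^*\theta\ne0$, it is undecidable whether $v^*\theta$ is a square.

**Proof.** By Ref. 11, Lemma 2.1, it is undecidable whether a system
$$\sum_{i<j}a^m_{ij}\xi_i\xi_j=b_m,\qquad m=1,\dots,s,\tag{10}$$
with integer coefficients has an integer solution. Appending an equation $\xi\xi'=1$ in new unknowns, we may assume that $b\ne0$.

Take a wedge of 2-spheres, one for each unknown, with inclusions $\iota_i$. For each $m$, attach a 4-cell along the sum of Whitehead products $\sum_{i<j}a^m_{ij}[\iota_i,\iota_j]$. The resulting space has bases $(u_i)$ of $H^2$ and $(e_m)$ of $H^4$ with
$$u_i^2=0,\qquad u_iu_j=\sum_ma^m_{ij}e_m\quad(i<j).\tag{11}$$
Thus $\beta=2\sum_mb_me_m$ is nonzero, and it is a square exactly when (10) is solvable.

This space is homotopy equivalent to a finite simplicial complex of dimension four (Ref. 13, Theorem 2C.5). By Hopf's theorem, $\beta$ is the pullback of $\theta$ under a mapping into $O$. After enough barycentric subdivisions, the complex is flag and the mapping may be taken simplicial.

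Such data can be found by an algorithm. Enumerate the finite flag complexes of dimension at most four, their simplicial mappings $v$ into $O$, and lists of integer cocycles $u_i,e_m$. Stop when the cocycles give bases satisfying (11) and $v^*\theta=2\sum_m b_me_m$. Each test is a computation in integer linear algebra, and we have just shown that the search ends. □

**Proof of Theorem 7.1.** Let $(X,v)$ be as in Lemma 7.2, with vertices $1,\dots,N$. Realize $X$ as a union of faces of the standard simplex $\Delta\subset\mathbb R^N$, and extend $v$ to a linear mapping $\mathbb R^N\to\mathbb R^5$. Put $\eta=1/(3N)$. In the variables $x=(w,\tau,u)\in\mathbb R^N\times\mathbb R\times\Lambda$, take the eleven equalities
$$g_0=\tau^2-\|v(w)\|^2=0,\qquad g_1=\tau u-J(v(w))u=0,\tag{12}$$
and the inequalities
$$-\tau\le0,\qquad-w\le0,\qquad w_iw_j-\eta^2\Big(\sum_lw_l\Big)^2\le0.\tag{13}$$
In the last group, $\{i,j\}$ runs over the pairs of distinct nonadjacent vertices. We show that this system satisfies (2) and (3), and that it is 2-stable exactly when $v^*\theta$ is not a square.

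*Step 1. The set defined by the inequalities.* Let $U$ be the set of $w\in\Delta$ satisfying the quadratic inequalities in (13). For $w\in U$, let $\rho(w)$ be the vector $(w-\eta\mathbf 1)^+$, normalized to have sum one. Its support consists of pairwise adjacent vertices, so $\rho(w)\in X$. Moreover,
$$\|v(w)-v(\rho(w))\|_1\le\|w-\rho(w)\|_1\le2N\eta<1=\|v(\rho(w))\|_1.$$
Hence $v$ does not vanish on $U$, and $v|_U$ is homotopic to $v\circ\rho$ in $\mathbb R^5\setminus\{0\}$.

Put $\kappa=\eta^2/2$ and $X'=(1-\kappa)X+(\kappa/N)\mathbf 1$. On $X'$, all the inequalities on $w$ are strict. Letting $\kappa$ decrease to zero moves $X'$ onto $X$ within $U$. So $v|_{X'}$ and $v|_X$ define the same cohomology class.

*Step 2. If $v^*\theta$ is a square, the system is not 2-stable.* By Lemma 7.1 and Step 1, there is a unit section $\sigma$ along $v|_U$. By the Weierstrass theorem, some polynomial mapping $s:\mathbb R^N\to\Lambda$ satisfies $\langle s(w),\sigma(w)\rangle>0$ on $U$. Multiplying its monomials by powers of $\sum_lw_l$, we may assume that $s$ is homogeneous. Consider the perturbation
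$$g^\epsilon=(g_0,\ g_1-\epsilon s(w)),\qquad h^\epsilon=h+\epsilon\mathbf 1.$$
At a feasible point with $\epsilon>0$, we would have $w>0$, $\bar w=w/\sum_lw_l\in U$, and $\tau=\|v(w)\|$. Since $J$ is symmetric, $g_1$ would be orthogonal to $E(v(w))$, and hence to $\sigma(\bar w)$. This contradicts $g_1=\epsilon s(w)$. So $D^\epsilon$ is empty for all $\epsilon>0$.

*Step 3. If $v^*\theta$ is not a square, the system is 2-stable.* For $w\in X'$, write $a=\|v(w)\|$ and $J=J(v(w))$, and let $P$ be the orthogonal projection onto $E(v(w))$. The mapping
$$\Phi_w(\tau,u)=\big(\tau^2-a^2,\ (\tau I-J+P)u\big)$$
vanishes at $(a,0)$. Its derivative there is invertible, with eigenvalues among $2a$, $a$, and $1$.

Since $X'$ is compact, the contraction principle with parameters gives constants $0<\mu<\min(1,\min_{X'}a)$ and $\nu>0$ with the following property. Let
$$Z=\{(w,\tau,u);\ w\in X',\ \|(\tau-a,u)\|\le\mu\}.$$
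If a $C^1$ mapping $\varphi=(\varphi_0,\varphi_1)$ and its derivative are bounded by $\nu$ on $Z$, then the equation
$$\Phi_w(\tau,u)+\big(\varphi_0,\ (I-P)\varphi_1\big)(w,\tau,u)=0\tag{14}$$
has a solution $\xi(w)=(w,\tau(w),u(w))\in Z$ which is continuous in $w\in X'$.

Fix a $C^2$ perturbation. Put $t=K\epsilon^{1/2}$ and
$$\varphi(\xi)=t^{-2}(g^\epsilon-g)(t\xi).$$
By (4), for small $\epsilon$ we have $\|\varphi\|\le M_0/K^2$ and $\|\varphi'\|\le M_0\epsilon^{1/2}/K$ on $Z$. So (14) can be solved when $K$ is large and $\epsilon$ is small.

Applying $P$ to the second component of (14) gives $(\tau-a+1)Pu=0$, so $Pu=0$. Consequently,
$$t^{-2}g^\epsilon(t\xi(w))=\big(0,\ P\varphi_1(\xi(w))\big).$$
The last component is a section along $v|_{X'}$. By Lemma 7.1, it vanishes at some $w$.

Finally, $h\le-\lambda\mathbf 1$ on the compact set $Z$, for some $\lambda>0$. Each $h_i$ is homogeneous of degree one or two. For small $\epsilon$, this gives
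$$h^\epsilon(t\xi(w))\le(-\lambda K^2+M_0)\,\epsilon\mathbf 1,$$
which is negative if $K$ was chosen large enough. Thus $D^\epsilon$ contains a point of norm $O(\epsilon^{1/2})$.

*Step 4. Conditions (2) and (3) hold in both cases.* Here $A=0$, $G=g$, and $\Gamma=\{w\ge0,\ \tau\ge0\}$. By dilation, it suffices to solve (2) with bounded $(y,z)$ for all $(c,c')$ near zero. Write $c=(c_0,c_1)$.

The orthogonal projections of $c_1$ onto the spaces $E(v)$ form a section over $S^4$, which must vanish somewhere. Since $v^*\theta\ne0$, the mapping $v/\|v\|$ sends $X'$ onto $S^4$. So $c_1\perp E(v(w))$ for some $w\in X'$.

With $a$ and $J$ as in Step 3, put $\tau=(a^2+c_0)^{1/2}$. On $E(v(w))^\perp$, the eigenvalues of $\tau I-J$ are $\tau$ and $\tau+a$, which are bounded away from zero. Hence $(\tau I-J)u=c_1$ has a bounded solution $u$. Then $y=(w,\tau,u)$ and $z=(\mathbf 1,1,0)$ solve (2) for small $c'$. Indeed, the rows of $Bz+H(y)$ equal $-1$ for the linear constraints, and they are negative uniformly on $X'$ for the quadratic ones.

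The system (12)–(13) is computable from $(X,v)$, so Lemma 7.2 completes the proof. □

**Remark 7.1.** Each system in this proof is either 2-stable or made infeasible by a polynomial perturbation. Theorem 7.1 therefore holds for $k$-stability for every $k\ge2$. By Tarski's theorem, it also excludes any criterion for 2-stability given by first-order formulas in finitely many derivatives, if the formulas are computable from $(n,p,q)$.

**Remark 7.2.** We do not claim that eleven is the smallest corank for which undecidability occurs. For $2\le r\le10$ and arbitrary inequalities, Theorem 6.1 reduces the 2-stability of $C^3$ systems to that of cubic ones, but the existence of an effective criterion is left open.
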